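\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Normal}{\mathbf{N}}
\newcommand{\Tr}{\operatorname{Trace}}

\title{On the diffusion limit of pseudo-marginal random walk\\
Metropolis algorithms: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the high-dimensional analysis of the pseudo-marginal random
walk Metropolis algorithm by Sherlock, Thiery, Roberts and Rosenthal, and
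give short, self-contained proofs of its two theorems: the limits of the
acceptance rate and jump distance, and the Langevin limit of the first
component.

For the Langevin limit, we write the first component as an Euler scheme
run by two random clocks and compare it with the diffusion path by path.
The clocks are controlled by an elementary inequality for averages of the
noise, valid for every target and in every dimension. No intermediate time
scale, auxiliary Markov chain, martingale problem or compactness criterion
for processes is needed. The log-density of each component need only have
a bounded, continuous second derivative.
\end{abstract}

\section{Introduction}

The pseudo-marginal method \cite{Beaumont,AR} allows a
Metropolis--Hastings algorithm to be run when only unbiased estimates of
the target density are available. Accurate estimates are expensive, while
inaccurate ones make the chain stick, so the user has to choose a level of
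noise as well as a proposal.

For the \emph{pseudo-marginal random walk Metropolis} (PsMRWM) this choice
was analysed by Sherlock, Thiery, Roberts and Rosenthal \cite{STRR}. Their
recommendation, a noise variance near $3.283$ and an acceptance rate near
$7\%$, rests on two theorems. The first computes the limiting acceptance
rate and expected squared jump distance (ESJD) as the dimension $d$ grows.
The second shows, for product targets, that the first component converges
to a Langevin diffusion whose speed is proportional to the limiting ESJD.
Most of the mathematical work in \cite{STRR} goes into the second theorem.
The difficulty is that the noise is part of the state: it changes in $O(1)$
steps, whereas the position changes in $O(d)$ steps, and it has to be
averaged out although it is not a Markov chain by itself.

This article gives a direct proof of the diffusion limit
(Theorem~\ref{thm.diff}) and obtains the first theorem
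(Theorem~\ref{thm.esjd}) on the way. There are two ideas. The first is that
\emph{the proposed state is independent of the current noise}. The expected
value of a long time average, as a function of the starting state, hardly
changes when that state is replaced by the proposal, and so it is almost
uncorrelated with any function of the starting noise. This settles the
averaging in a few lines (Lemma~\ref{lem.noise}), without reference to the
limiting dynamics of the noise. The second is that, if the first component
is left out of the accept/reject decision, then its accepted increments are
\emph{exactly} those of a Brownian motion. Putting it back produces the
drift (Lemma~\ref{lem.euler}), and Gronwall's inequality finishes the proof.

\subsection{The PsMRWM}

Let $\pi=e^{L}$ be a probability density on $\R^d$. The estimate of
$\pi(\bx)$ is written $\pi(\bx)e^{w}$, and $w$ is called the \emph{noise}.
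A fresh estimate has noise with law $g^*$, a probability measure on $\R$;
unbiasedness means that $\int e^w g^*(dw)=1$. The state of the algorithm is
$\Theta_k=(\bX_k,W_k)$. At step $k$ we draw
\[
\bZ_k\sim\Normal(\mathbf{0},\mathbf{I}_d),\qquad W_k^*\sim g^*,\qquad
U_k\sim\operatorname{Unif}(0,1),
\]
independently of each other and of the past. For a jump size $\lambda>0$,
the proposal and the log acceptance ratio are
\[
\Theta_k^*:=(\bX_k+\lambda\bZ_k,\,W_k^*),\qquad
R_k:=L(\bX_k+\lambda\bZ_k)-L(\bX_k)+W_k^*-W_k .
\]
With $F(r):=1\wedge e^r$, we set $\Theta_{k+1}=\Theta_k^*$ if $U_k<F(R_k)$,
and $\Theta_{k+1}=\Theta_k$ otherwise. This is a Metropolis--Hastings chain
with invariant law
\begin{equation}\label{eq.inv}
\pi(\bx)\,d\bx\times e^w g^*(dw).
\end{equation}

\subsection{Previous related literature}

The diffusion limit without noise is due to Roberts, Gelman and Gilks
\cite{RGG}. Its extension in \cite{STRR} is by homogenisation. The chain is
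subsampled every $\lfloor d^{\gamma}\rfloor$ steps, with $0<\gamma<1/4$,
and over such a block the noise is compared, through two intermediate
processes, with an ergodic limiting chain. Theorems of Ethier and Kurtz
\cite{EK} then give finite-dimensional convergence and relative
compactness, after which the subsampling is undone. Sherlock, Thiery and
Golightly \cite{STG} follow the same plan for delayed-acceptance
algorithms. We know of no other proof that covers noise. Without noise,
the smoothness assumptions of \cite{RGG} have been relaxed using martingale
problems \cite{DLMR} and Dirichlet forms \cite{ZBK}, and Dobson, Sanz-Serna
and Zygalakis \cite{DSZ} derive limiting acceptance rates and jump
distances for many proposals from the symmetry of the acceptance ratio.

Several of our ingredients are borrowed. The Taylor expansion in
Lemma~\ref{lem.step}, the passage from acceptance rate to ESJD, and the use
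of Gaussian integration by parts for the drift all follow \cite{STRR}. The
identity \eqref{eq.swap} is a version of the exchangeability argument of
Sherlock and Roberts \cite{SR}; it replaces the explicit integrals by which
\eqref{eq.means} is obtained in \cite{STRR}. Treating a Metropolis chain as
a perturbed Euler scheme, and appealing to the stability of the integral
equation rather than to generators, is the approach of Mattingly, Pillai
and Stuart \cite{MPS}, who also leave one coordinate out of the acceptance
ratio. The truncation at the end of the proof of Lemma~\ref{lem.noise} is
of the kind used for weak Poincar\'e inequalities, which Andrieu et al.\
\cite{ALPW} apply to pseudo-marginal chains, and the construction in
Section~\ref{sec.compare} is a form of Doob's optional skipping. What we
believe to be new is Lemma~\ref{lem.noise} and the pathwise treatment of
the PsMRWM that it makes possible. No result from these articles is assumed
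in the proofs.

\subsection{Notation}

Dependence on $d$ is usually suppressed, and limits are as $d\to\infty$.
The $\sigma$-field $\mathcal{F}_k$ is generated by $\Theta_0$ and
$(\bZ_j,W_j^*,U_j)_{j<k}$, and $\Phi$ is the standard Gaussian distribution
function. The function $F$ is $1$-Lipschitz, and we put
$F'(r):=e^r\ind\{r<0\}$.

\section{The pseudo-marginal random walk Metropolis in high dimensions}

\subsection{Noise and target distribution}

\begin{assumption}\label{ass.noise}
The law $g^*$ depends neither on the proposed position nor on $d$, and
$\Theta_0$ has the invariant law \eqref{eq.inv}.
\end{assumption}

In particular $\bX_0$ and $W_0$ are independent. We write $B:=W_0^*-W_0$.
The jump size is $\lambda:=\ell/s_d$, where $\ell>0$ is fixed and $s_d$ is
the scale in the next assumption.

\begin{assumption}\label{ass.target}
The function $L=\log\pi^{(d)}$ is twice differentiable, with Hessian $\bH$.
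There are constants $s_d>0$ such that, for independent $\bX\sim\pi^{(d)}$
and $\bZ\sim\Normal(\mathbf{0},\mathbf{I}_d)$, we have, in probability,
\begin{gather}
\frac{\|\nabla L(\bX)\|}{s_d}\to1,\qquad
\frac{\Tr[\bH(\bX)]}{s_d^2}\to-1,\qquad
\frac{\Tr[\bH(\bX)^2]}{s_d^4}\to0,\label{eq.conc}\\
\sup_{0<t<1}\frac{|\langle\bZ,[\bH(\bX+t\lambda\bZ)-\bH(\bX)]\bZ\rangle|}
{s_d^2}\to0.\label{eq.reg}
\end{gather}
\end{assumption}

These are conditions (2.4), (2.6) and (2.7) of \cite{STRR}, in the
normalisation adopted there. Their decay condition (2.5) will not be used.

\subsection{Expected squared jump distance}

\begin{theorem}[{\cite[Theorem 1]{STRR}}]\label{thm.esjd}
Under Assumptions~\ref{ass.noise} and~\ref{ass.target}, the following hold.
\begin{enumerate}
\item[(1)] The mean acceptance probability satisfies
\[
\E[F(R_0)]\to\alpha(\ell):=
2\,\E\Bigl[\Phi\Bigl(\frac{B}{\ell}-\frac{\ell}{2}\Bigr)\Bigr]\in(0,1).
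\]
\item[(2)] If $\bT=\bT^{(d)}$ are symmetric positive definite matrices with
$\Tr[\bT^2]/\Tr[\bT]^2\to0$, and
$\|\mathbf{z}\|_{\bT}^2:=\langle\mathbf{z},\bT\mathbf{z}\rangle$, then
\[
\frac{s_d^2}{\Tr[\bT]}\,\E\|\bX_{k+1}-\bX_k\|_{\bT}^2\to
J(\ell):=\ell^2\alpha(\ell).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm.esjd} is proved in Section~\ref{sec.proof1}.

\begin{remark}
We recall how \cite{STRR} deduce their tuning rule. If
$g^*=\Normal(-\sigma^2/2,\sigma^2)$, then
$B\sim\Normal(-\sigma^2,2\sigma^2)$ and
$\alpha(\ell)=2\Phi(-\frac12\sqrt{\ell^2+2\sigma^2})$. When an iteration
costs $\sigma^{-2}$, the efficiency is $\sigma^2J(\ell)$. Given
$\ell^2+2\sigma^2$, this is largest at $\ell^2=2\sigma^2$, where it equals
$4\sigma^4\Phi(-\sigma)$. Numerical maximisation yields
$\sigma^2\approx3.283$, $\ell\approx2.562$ and
$\alpha(\ell)\approx7.001\%$.
\end{remark}

\subsection{Diffusion limit}

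Now let $\pi^{(d)}(\bx)=\prod_{i=1}^d f(x_i)$ for a probability density $f$
on $\R$.

\begin{assumption}\label{ass.f}
The function $A:=\log f$ is twice continuously differentiable, and
$|A''|\le K$ for some constant $K$.
\end{assumption}

This is weaker than Assumption 3 of \cite{STRR}, which also asks for
bounded third and fourth derivatives of $A$ and four moments of $f$. Put
$I:=\int (A')^2f$, which is positive and finite by Lemma~\ref{lem.product}
below, and define
\[
\lambda:=\frac{\ell}{\sqrt{Id}},\qquad h:=\frac{J(\ell)}{I},\qquad
V^{(d)}_t:=X_{\lfloor dt\rfloor,1},
\]
where $X_{k,1}$ is the first component of $\bX_k$.

\begin{theorem}\label{thm.diff}
Let Assumptions~\ref{ass.noise} and~\ref{ass.f} hold, and fix $T>0$. The
chains can be constructed on one probability space, together with a
standard Brownian motion $\mathcal{B}$ and a solution of
\begin{equation}\label{eq.sde}
dV_t=h^{1/2}\,d\mathcal{B}_t+\tfrac12hA'(V_t)\,dt,\qquad V_0\sim f,
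\end{equation}
so that $\sup_{t\le T}|V^{(d)}_t-V_t|\to0$ in probability. In particular,
$V^{(d)}\Rightarrow V$ in the Skorokhod topology on $D([0,T])$.
\end{theorem}

The last assertion is Theorem 2 of \cite{STRR}. Theorem~\ref{thm.diff} is
proved in Section~\ref{sec.proof2}.

\section{Proofs of results}

Both proofs use the same approximation of a single step. Let
$\mathbf{e}(\bx)$ be the unit vector in the direction of $\nabla L(\bx)$,
or a fixed unit vector where the gradient vanishes, and set
\[
\xi_k:=\langle\mathbf{e}(\bX_k),\bZ_k\rangle,\qquad
\widehat R_k:=\ell\xi_k-\ell^2/2+W_k^*-W_k .
\]
Then $\xi_k$ is standard Gaussian, and $\xi_k$, $W_k^*$, $U_k$ and
$\mathcal{F}_k$ are independent. Hence the law of $(\widehat R_k,U_k)$
depends on neither $k$ nor $d$, and $\widehat R_k$ has no atoms.

\begin{lemma}\label{lem.step}
Under Assumptions~\ref{ass.noise} and~\ref{ass.target},
$R_0-\widehat R_0\to0$ in probability.
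\end{lemma}

This is a second-order Taylor expansion; see Appendix~\ref{app.step}.

\subsection{Proof of Theorem~\ref{thm.esjd}}\label{sec.proof1}

For $\theta=(\bx,w)$ put $p(\theta):=\pi(\bx)e^w$, so that
$e^{R_0}=p(\Theta_0^*)/p(\Theta_0)$. The pair $(\Theta_0,\Theta_0^*)$ has
density $p(\theta)$ with respect to the measure
$\mu:=q(\bx^*-\bx)\,d\bx\,d\bx^*\,g^*(dw)\,g^*(dw^*)$, where $q$ is the
density of $\lambda\bZ_0$. Since $\mu$ is unchanged when $\theta$ and
$\theta^*$ are exchanged,
\begin{equation}\label{eq.swap}
\E[F'(R_0)]=\int_{p(\theta^*)<p(\theta)}p(\theta^*)\,d\mu
=\int_{p(\theta)<p(\theta^*)}p(\theta)\,d\mu=\PP(R_0>0).
\end{equation}
By Lemma~\ref{lem.step}, the law of $R_0$ converges weakly to the atomless
law of $\widehat R_0$, so \eqref{eq.swap} passes to the limit. Conditioning
on $B$ shows that $\PP(\widehat R_0>0)=\alpha(\ell)/2$. As
$F(r)=F'(r)+\ind\{r\ge0\}$, we obtain
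\begin{equation}\label{eq.means}
\E[F'(\widehat R_0)]=\tfrac12\alpha(\ell),\qquad
\E[F(\widehat R_0)]=\alpha(\ell).
\end{equation}
The second identity gives the limit in (1). It also gives
$0<\alpha(\ell)<1$, because $F>0$ and $\PP(\widehat R_0<0)>0$.

The left-hand side in (2) equals $\ell^2\,\E[Q\,F(R_0)]$ with
$Q:=\|\bZ_0\|_{\bT}^2/\Tr[\bT]$. For a symmetric matrix $\mathbf{M}$,
diagonalisation gives
\begin{equation}\label{eq.quad}
\E\langle\bZ_0,\mathbf{M}\bZ_0\rangle=\Tr[\mathbf{M}],\qquad
\operatorname{Var}\langle\bZ_0,\mathbf{M}\bZ_0\rangle=2\Tr[\mathbf{M}^2].
\end{equation}
Thus $Q\to1$ in $L^2$, and (2) follows from (1).\qed

\subsection{Proof of Theorem~\ref{thm.diff}}\label{sec.proof2}

The following routine check, carried out in Appendix~\ref{app.product},
allows us to use Lemma~\ref{lem.step} and \eqref{eq.means} for product
targets.

\begin{lemma}\label{lem.product}
Under Assumption~\ref{ass.f}, we have $0<I\le K$, and
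Assumption~\ref{ass.target} holds with $s_d^2=Id$.
\end{lemma}

The proof has three steps. We write the first component as an Euler scheme
with random clocks, show that the clocks become linear, and compare the
scheme with the diffusion.

\subsubsection{An Euler scheme with random clocks}

Write $Y_k:=X_{k,1}$, let $Z_k$ be the first component of $\bZ_k$, and set
\[
\Delta_k:=A(Y_k+\lambda Z_k)-A(Y_k),\qquad S_k:=R_k-\Delta_k,\qquad
\chi_k:=\ind\{U_k<F(S_k)\}.
\]
Thus $\chi_k$ is the decision that would be taken if the first component
were ignored. Because the target is a product, $S_k$ does not involve
$Z_k$, so $Z_k$ is independent of $(\mathcal{F}_k,S_k,U_k)$. With
$G_k:=|A'(Y_k)|+K\lambda|Z_k|$ we have
\begin{equation}\label{eq.delta}
|A'(Y_k+\lambda Z_k)|\le G_k,\qquad |\Delta_k|\le\lambda|Z_k|G_k,\qquad
\E[G_k^2]\le2I+2K^2\lambda^2 .
\end{equation}

\begin{lemma}\label{lem.euler}
Define the remainder $\rho_n$ by
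\begin{equation}\label{eq.euler}
Y_n=Y_0+\lambda\sum_{k<n}\chi_kZ_k
+\lambda^2\sum_{k<n}F'(R_k)A'(Y_k)+\rho_n .
\end{equation}
Then $\E[\max_{n\le dT}|\rho_n|]=O(d^{-1/4})$.
\end{lemma}

\begin{proof}
Let $a_k:=\ind\{U_k<F(R_k)\}$ be the true decision, so that
$Y_{k+1}-Y_k=\lambda a_kZ_k$, and put
\[
\eta_k:=\lambda(a_k-\chi_k)Z_k-\lambda^2F'(R_k)A'(Y_k+\lambda Z_k).
\]
Condition on $\mathcal{F}_k$ and $S_k$. Then $\chi_kZ_k$ has mean zero, and
$R_k=r(Z_k)$ for the $C^1$ function $r(z):=S_k+A(Y_k+\lambda z)-A(Y_k)$.
The function $F\circ r$ is bounded and locally Lipschitz. Its derivative is
$F'(r)r'$ except at the zeros of $r$ where $r'\ne0$, which are isolated.
Gaussian integration by parts therefore gives, under this conditioning,
\[
\E[a_kZ_k]=\E[Z_kF(r(Z_k))]=\lambda\,\E[F'(R_k)A'(Y_k+\lambda Z_k)].
\]
Hence the $\eta_k$ are martingale differences. Given everything but $U_k$
at step $k$, the two decisions differ with probability
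$|F(R_k)-F(S_k)|\le|\Delta_k|$. By \eqref{eq.delta},
\[
\E[\eta_k^2]\le2\lambda^3\,\E[|Z_k|^3G_k]+2\lambda^4\,\E[G_k^2]
=O(d^{-3/2}),
\]
and Doob's inequality yields
$\E[\max_{n\le dT}(\sum_{k<n}\eta_k)^2]=O(d^{-1/2})$. Finally, for all
$n\le dT$ we have
$|\rho_n-\sum_{k<n}\eta_k|\le K\lambda^3\sum_{k<dT}|Z_k|$, and this bound
has mean $O(d^{-1/2})$.
\end{proof}

\subsubsection{Averaging over the noise}

The next lemma uses nothing about the target, the dimension or the jump
size.

\begin{lemma}\label{lem.noise}
Let Assumption~\ref{ass.noise} hold, and let $\varphi\colon\R\to[-1,1]$ be
measurable with $\E[\varphi(W_0)]=0$. For every $n\ge1$,
\[
\E\biggl[\Bigl(\frac1n\sum_{k<n}\varphi(W_k)\Bigr)^2\biggr]
\le4n^{-1/4}+4\,\PP\bigl(R_0<-\tfrac12\log n\bigr).
\]
\end{lemma}

\begin{proof}
Regard $\varphi$ as a function of $(\bx,w)$, let $P$ be the transition
operator of the chain, and put
\[
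u:=\frac{2}{n^2}\sum_{k=0}^{n-1}(n-k)P^k\varphi,\qquad\text{so that}\qquad
u-Pu=\frac{2}{n^2}\Bigl(n\varphi-\sum_{k=1}^{n}P^k\varphi\Bigr).
\]
On expanding the square and using stationarity, we see that the quantity to
be bounded equals $\E[\varphi(W_0)u(\Theta_0)]-\E[\varphi(W_0)^2]/n$. Let
$D:=u(\Theta_0)-u(\Theta_0^*)$. The proposal
$\Theta_0^*=(\bX_0+\lambda\bZ_0,W_0^*)$ is independent of $W_0$, so
$\E[\varphi(W_0)u(\Theta_0^*)]=0$ and
\[
\E[\varphi(W_0)u(\Theta_0)]=\E[\varphi(W_0)D]\le\E|D|.
\]
Since $|u|\le2$ and $|u-Pu|\le4/n$, stationarity also gives
\[
\E[F(R_0)D^2]=\E\bigl[(u(\Theta_1)-u(\Theta_0))^2\bigr]
=2\,\E\bigl[u(\Theta_0)\,(u-Pu)(\Theta_0)\bigr]\le\frac{16}{n}.
\]
On the event $\{R_0\ge-\frac12\log n\}$ we have $F(R_0)\ge n^{-1/2}$, so by
the Cauchy--Schwarz inequality this event contributes at most
$(n^{1/2}\cdot16/n)^{1/2}=4n^{-1/4}$ to $\E|D|$. On its complement, use
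$|D|\le4$.
\end{proof}

We deduce that, for any integers $n=n(d)\to\infty$,
\begin{equation}\label{eq.lln}
\frac1n\sum_{k<n}\chi_k\to\alpha(\ell)\quad\text{and}\quad
\frac1n\sum_{k<n}F'(R_k)\to\tfrac12\alpha(\ell)\qquad\text{in }L^1.
\end{equation}
The summand $C_k$ is $\psi(S_k,U_k)$ with $\psi(r,v):=\ind\{v<F(r)\}$ in
the first case, and $\psi(R_k,U_k)$ with $\psi(r,v):=F'(r)$ in the second.
In either case put $\gamma(w):=\E[\psi(\ell\xi_0-\ell^2/2+W_0^*-w,U_0)]$.
By \eqref{eq.means}, $\bar\gamma:=\E[\gamma(W_0)]$ is the claimed limit.
We average each of the three terms in
\[
C_k-\bar\gamma=\bigl[C_k-\psi(\widehat R_k,U_k)\bigr]
+\bigl[\psi(\widehat R_k,U_k)-\gamma(W_k)\bigr]
+\bigl[\gamma(W_k)-\bar\gamma\bigr].
\]
\begin{itemize}
\item By stationarity, the $L^1$ norm of the first term does not depend on
$k$. It tends to zero by the continuous mapping theorem. Indeed,
$R_0-\widehat R_0$ and $S_0-\widehat R_0$ tend to zero in probability by
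Lemma~\ref{lem.step} and \eqref{eq.delta}, and $\psi$ is bounded and almost
everywhere continuous under the fixed law of $(\widehat R_0,U_0)$.
\item The second terms are martingale differences bounded by $1$, so their
average has $L^2$ norm at most $n^{-1/2}$.
\item The average of the third terms tends to zero in $L^2$ by
Lemma~\ref{lem.noise}, since $R_0$ converges in law and $\log n\to\infty$.
\end{itemize}
This proves \eqref{eq.lln}.

Now let $\kappa:=d\lambda^2=\ell^2/I$, so that $h=\kappa\alpha(\ell)$, and
define
\[
N_n:=\sum_{k<n}\chi_k,\qquad \tau_d(t):=\lambda^2N_{\lfloor dt\rfloor},\qquad
c_d(t):=\kappa F'(R_{\lfloor dt\rfloor})\in[0,\kappa].
\]
The two clocks are $\tau_d(t)$ and $\int_0^tc_d(s)\,ds$. By \eqref{eq.lln}
they converge in probability to $ht$ and $ht/2$ for each $t$. They are
nondecreasing and their limits are continuous, so the convergence is
uniform: in probability,
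\begin{equation}\label{eq.clocks}
\sup_{t\le T}|\tau_d(t)-ht|\to0,\qquad
\delta_d:=\sup_{t\le T}\Bigl|\int_0^t\bigl(c_d(s)-\tfrac12h\bigr)\,ds\Bigr|
\to0.
\end{equation}

\subsubsection{Comparison with the diffusion}\label{sec.compare}

So far any construction of the chain would do; we now choose one. Take
$Y_0\sim f$ and an independent standard Brownian motion $\beta$, the same
for every $d$. Since $A'$ is Lipschitz, the equation
\begin{equation}\label{eq.V}
V_t=Y_0+\beta(ht)+\tfrac12h\int_0^tA'(V_s)\,ds
\end{equation}
has a unique continuous solution. It solves \eqref{eq.sde} with
$\mathcal{B}_t=h^{-1/2}\beta(ht)$.

For each $d$, first draw, independently of $(Y_0,\beta)$, the rest of
$\Theta_0$ and all the variables driving the chain except the $Z_k$. Given
these and $Y_0$, the values $Z_0,\dots,Z_{k-1}$ determine $N_k$ and
$\chi_k$. If $\chi_k=0$, let $Z_k$ be a fresh standard Gaussian variable.
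If $\chi_k=1$, let
\[
\lambda Z_k:=\beta\bigl(\lambda^2(N_k+1)\bigr)-\beta(\lambda^2N_k).
\]
On the event $\{N_k=j\}$, the earlier steps have examined $\beta$ only on
$[0,\lambda^2j]$. In both cases, therefore, $Z_k$ is standard Gaussian and
independent of everything drawn before it, and the chain has the correct
law. Moreover $\lambda\sum_{k<n}\chi_kZ_k=\beta(\lambda^2N_n)$. With
$t_d:=\lfloor dt\rfloor/d$, equation \eqref{eq.euler} becomes
\[
V^{(d)}_t=Y_0+\beta(\tau_d(t))+\int_0^{t_d}c_d(s)A'(V^{(d)}_s)\,ds
+\rho_{\lfloor dt\rfloor}.
\]
Subtracting \eqref{eq.V} at time $t_d$ gives
\[
V^{(d)}_t-V_t=\int_0^{t_d}c_d(s)\bigl[A'(V^{(d)}_s)-A'(V_s)\bigr]\,ds
+\varepsilon_d(t),
\]
where
\[
\varepsilon_d(t):=\rho_{\lfloor dt\rfloor}+[V_{t_d}-V_t]
+[\beta(\tau_d(t))-\beta(ht_d)]
+\int_0^{t_d}\bigl(c_d(s)-\tfrac12h\bigr)A'(V_s)\,ds .
\]
By Gronwall's inequality,
\[
\sup_{t\le T}|V^{(d)}_t-V_t|\le e^{\kappa KT}\sup_{t\le T}|\varepsilon_d(t)|.
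\]

It remains to see that each of the four terms of $\varepsilon_d$ tends to
zero in probability, uniformly on $[0,T]$. For the first this is
Lemma~\ref{lem.euler}. For the second and third it follows from
\eqref{eq.clocks} and the uniform continuity of $V$ on $[0,T]$ and of
$\beta$ on $[0,\kappa T]$. For the fourth, let $b(s):=A'(V_s)$, split
$[0,T]$ into $m$ equal intervals, and let $b_m$ be the step function that
agrees with $b$ at their left endpoints. The term is then bounded by
\[
2m\,\delta_d\,\|b\|_\infty+\kappa T\,\|b-b_m\|_\infty ,
\]
with supremum norms over $[0,T]$. The process $b$ is continuous and does
not depend on $d$. Letting $d\to\infty$ and then $m\to\infty$ completes the
proof of Theorem~\ref{thm.diff}.\qed

\section{Discussion}

The saving over the homogenisation proof has two sources. First,
Lemma~\ref{lem.noise} applies to the actual chain over any number of steps.
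There is therefore no need to find a window that is long enough for the
noise to mix and yet short enough for the position to stay frozen, and the
Gaussian approximation is only ever made for one step in stationarity.
Second, the Brownian motion in the limit is built into the chain from the
start. A single application of Gronwall's inequality then replaces the
separate arguments for finite-dimensional convergence, relative compactness
and removal of the subsampling.

Apart from Lemma~\ref{lem.product}, the product form was used only to split
off the first component. Theorem~\ref{thm.diff} thus holds, with the same
proof, when $\pi^{(d)}$ is $f(x_1)$ times an arbitrary density of
$(x_2,\dots,x_d)$, provided that $f$ satisfies Assumption~\ref{ass.f} and
$\pi^{(d)}$ satisfies Assumption~\ref{ass.target} with $s_d^2=Id$. We also
never used a density for $g^*$. Taking $g^*$ to be the point mass at zero
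gives the Langevin limit of the ordinary random walk Metropolis \cite{RGG},
for which Lemma~\ref{lem.noise} is not needed.

As in \cite{STRR}, the chain is stationary and the law of the noise does
not depend on the position. Both restrictions enter the proof of
Lemma~\ref{lem.noise}, and we have not tried to remove them.

\appendix
\section{Proof of technical lemmas}

\subsection{Proof of Lemma~\ref{lem.step}}\label{app.step}

By Taylor's theorem, for some $t\in(0,1)$,
\[
R_0-\widehat R_0=\bigl(\lambda\|\nabla L(\bX_0)\|-\ell\bigr)\xi_0
+\tfrac12\bigl(\lambda^2\langle\bZ_0,\bH(\bX_0+t\lambda\bZ_0)\bZ_0\rangle
+\ell^2\bigr).
\]
All limits below are in probability. The first term tends to zero by
\eqref{eq.conc}, and \eqref{eq.reg} allows us to replace $t$ by $0$ in the
second. By \eqref{eq.quad} and \eqref{eq.conc}, given $\bX_0$ the variable
$\lambda^2\langle\bZ_0,\bH(\bX_0)\bZ_0\rangle$ has mean
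$\lambda^2\Tr[\bH(\bX_0)]\to-\ell^2$ and variance
$2\lambda^4\Tr[\bH(\bX_0)^2]\to0$. By the conditional Chebyshev inequality
it tends to $-\ell^2$.\qed

\subsection{Proof of Lemma~\ref{lem.product}}\label{app.product}

The derivative of a positive integrable $C^1$ function cannot stay away
from zero near $+\infty$ or near $-\infty$. Hence $f'\to0$ along some
sequences $y_n\downarrow-\infty$ and $z_n\uparrow+\infty$. Integrating
$f''=((A')^2+A'')f$ over $[y_n,z_n]$ and letting $n\to\infty$ gives
$I=-\int A''f\le K$. Also $I>0$, because $f$ is not constant.

The Hessian of $L$ is diagonal with entries $A''(x_i)$. With $s_d^2=Id$,
the first two limits in \eqref{eq.conc} follow from the law of large
numbers, and the third from $\Tr[\bH^2]\le K^2d$. The supremum in
\eqref{eq.reg} has expectation at most
\[
I^{-1}\,\E\Bigl[Z^2\sup_{0<t<1}|A''(X+t\lambda Z)-A''(X)|\Bigr],
\]
where $X\sim f$ and $Z\sim\Normal(0,1)$ are independent. This tends to zero
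by dominated convergence, since $\lambda\to0$ and $A''$ is bounded and
continuous.\qed

\end{document}
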